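\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem,tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
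\newcommand{\bh}{\bm{h}}
\newcommand{\Stabilize}{\textsc{Stabilize}}
\newcommand{\BuildDiagram}{\textsc{BuildDiagram}}
\newcommand{\BoostDiagrams}{\textsc{BoostDiagrams}}
\newcommand{\pparagraph}[1]{\bigskip\noindent{\bf #1}}

\title{Universal guarantees against oblique decision trees\\ via noise stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a learning algorithm that competes with the best {\sl oblique} decision tree of a given size and any depth. It works for all target functions and all product distributions over $n$ binary, categorical, or real-valued attributes. Given membership queries to $f$, it returns a hypothesis with error at most $\opt_s+\eps$, where $\opt_s$ is the least error of a size-$s$ tree whose nodes test halfspaces. Its running time is
\[ \exp\Big(2^{\tilde O\big(\sqrt{\log(ns/\eps)}\big)}\Big). \]
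For polynomial $s$ and $1/\eps$ this is $2^{n^{o(1)}}$. To our knowledge no $2^{o(n)}$-time algorithm was known, even for constant $\eps$ and the uniform distribution on $\bits^n$.

The guarantee comes from a structure theorem. Under any product distribution, all polytopes with a given set of $m$ facet directions lie within $\eps$ of one linear space of dimension $\exp((nm/\eps)^{o(1)})$. We prove this by analyzing a greedy noise stabilization procedure. The proof needs no assumption on the weights of the halfspaces.
\end{abstract}

\section{Introduction}

Most of the theory of decision tree learning concerns trees that test one attribute at each node. Practitioners have long used a more expressive model, in which a node may test a linear combination of the attributes. Such splits appear already in CART~\cite{BFOS84}, and they are the basis of systems such as OC1~\cite{MKS94}. Threshold splits are also used by TREPAN~\cite{CS95}, which extracts a tree by querying a trained model.

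\pparagraph{Universal guarantees.} Blanc, Gupta, Lange, and Tan~\cite{BGLT20} studied guarantees for decision tree induction that assume nothing about the target. They proposed a top-down algorithm with a higher-order splitting criterion, designed to compete with every size-$s$ axis-aligned tree under the uniform distribution. They view the algorithm as a {\sl noise stabilization procedure}: each split makes the subfunctions at the leaves less sensitive to noise. Among their open problems are to reach error $\opt_s+\eps$ in place of $O(\opt_s)+\eps$, and to treat categorical and real-valued attributes and more general distributions. We pursue these goals against a much stronger benchmark:

\begin{quote}
Whatever the target $f$, the size $s$, and the product distribution, return a hypothesis whose error is within $\eps$ of that of the best {\sl oblique} tree with $s$ leaves. \hfill $(\diamondsuit)$
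\end{quote}

\paragraph{Two obstacles.} The analysis of~\cite{BGLT20} rests on two properties of small axis-aligned trees: they are noise stable, and they can be truncated to depth $\log(s/\eps)$. Oblique trees have neither.

First, the parity of any set of attributes has an oblique tree with at most $n+1$ leaves, which finds the sum of those attributes by binary search. Low-order correlations may therefore carry no information at all. Achieving $(\diamondsuit)$ from random examples is at least as hard as learning parities with noise, and so we allow membership queries.

Second, and more seriously, {\sl size does not bound depth}. An oblique split may peel off a $1/s$ fraction of the inputs, so a typical input may pass through $\Omega(s)$ nodes. A leaf is then a polytope with about $s$ facets and measure about $1/s$. To approximate the tree leaf by leaf, we must approximate polytopes with polynomially many facets to polynomially small error.

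\paragraph{Prior work: few halfspaces or large error.} A size-$s$ oblique tree is a function of fewer than $s$ halfspaces. Noise sensitivity bounds and polynomial regression therefore achieve $(\diamondsuit)$ in time $n^{\poly(s/\eps)}$~\cite{KOS04,KKMS08,BOW10}. Gopalan, Klivans, and Meka~\cite{GKM12} use queries to learn functions of $s$ halfspaces in time $(ns/\eps)^{O(s)}$, in the realizable setting under product distributions on the cube. For a single intersection of $s$ halfspaces under the uniform distribution, Kane's sensitivity bound~\cite{Kan14} gives time $n^{(\log s)\poly(1/\eps)}$, which is trivial once $\eps\le 1/\sqrt n$.

Under the Gaussian distribution, Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ24} give an agnostic query learner that runs in time $\poly(n)\,s^{\poly(\Gamma/\eps)}$. Here $\Gamma$ is the Gaussian surface area, which can be $\Omega(s)$ for oblique trees. The recent preprint~\cite{Sub26} gives subexponential-time agnostic learners for compositions of halfspaces, including threshold trees. It treats a path of length $k$ with a polynomial approximator for AND, whose degree grows as $\sqrt k$. None of these approaches improves on $2^{\Omega(n)}$ for trees of size, say, $n^3$.

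\subsection{Our contributions}

\begin{enumerate}[leftmargin=20pt]
\item {\sl An algorithm with universal guarantees.} We achieve $(\diamondsuit)$ in time $\exp((ns/\eps)^{o(1)})$. This is $2^{n^{o(1)}}$ whenever $s$ and $1/\eps$ are at most $2^{(\log n)^{2-\Omega(1)}}$. Special cases include decision lists of polynomially many halfspaces, and intersections of polynomially many halfspaces at inverse-polynomial excess error.

\item {\sl A structure theorem for polytopes.} Fix $m$ linear forms and let their thresholds vary. We show that all the resulting polytopes are close to one linear space of dimension $\exp((nm/\eps)^{o(1)})$. It follows that an oblique tree, viewed as a matrix across any bipartition of the attributes, has low approximate rank.

\item {\sl Noise stabilization by measuring linear forms.} We show that a polytope becomes noise stable, at all but an $\eps$ fraction of the points, if the noise preserves the values of $(m/\eps)^{o(1)}$ greedily chosen linear forms. The noise rate is $(m/\eps)^{-o(1)}$. Without these measurements, even a single halfspace requires a noise rate of $O(\eps^2)$.

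The analysis follows the posterior probability that one fixed constraint is violated. If it really is violated, a random restriction tends to raise this probability to a constant. To escape the greedy procedure, the probability must then fall to nearly zero again. It is a martingale, so it is very unlikely to oscillate in this way many times.
\end{enumerate}

The running time is not quasi-polynomial, and the hypothesis is an ensemble of weighted decision diagrams, not a single tree. We return to both points in Section~\ref{sec:conclusion}.

\subsection{Formal statements of our algorithm and main result}

\paragraph{Feature space and distributional assumptions.} Inputs are drawn from a known product distribution on $\Omega=\Omega_1\times\cdots\times\Omega_n$. Each attribute is either real-valued, with an arbitrary distribution, or categorical, with at most $\poly(ns)$ values. The learner has query access to an arbitrary measurable $f:\Omega\to\bits$. We write $\error_f(h)=\Pr[h(\bx)\ne f(\bx)]$.

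\paragraph{Notation and terminology.} An {\sl additive form} is a function $\ell(x)=\sum_i\ell_i(x_i)$. We require $\ell_i$ to be monotone when attribute $i$ is real-valued, and allow it to be arbitrary otherwise. Linear forms are the main example. An {\sl oblique tree} is a binary decision tree with leaves labeled $\pm1$ whose nodes test inequalities $\ell(x)\le\theta$, with $\ell$ an additive form. Its size is its number of leaves, and $\opt_s$ is the infimum of $\error_f(T)$ over oblique trees of size at most $s$.

Random variables are in {\bf boldface}. Norms and inner products are those of $L^2$ of the underlying distribution. We write $\clip(u)$ for the nearest point to $u$ in $[-1,1]$, set $\sign(0)=1$, and abbreviate $\Omega_1\times\cdots\times\Omega_i$ to $\Omega_{\le i}$.

\paragraph{A higher-order criterion.} The algorithm first bins each real-valued attribute into quantiles, so that $\Omega$ is finite. It then builds weighted decision diagrams from the top down, one layer per attribute. A node in layer $i$ is a function on $\Omega_{\le i}$. It is scored by its correlations with the residual in combination with {\sl all} functions of the remaining attributes.

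\begin{definition}[Score]
For $g:\Omega\to[-1,1]$ and $u:\Omega_{\le i}\to\R$, let
\[ \score_g(u):=\E_{\bz\sim\Omega_{>i}}\Big[\E_{\by\sim\Omega_{\le i}}[g(\by,\bz)\,u(\by)]^2\Big]. \]
This is a positive semidefinite quadratic form in $u$, with trace $\|g\|^2\le1$. On the uniform cube it equals $\sum_{S\subseteq\{i+1,\dots,n\}}\E[g(\bx)u(\bx)\prod_{j\in S}\bx_j]^2$.
\end{definition}

\begin{figure}[ht]
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
$\BuildDiagram_g(\lambda)$:

\smallskip
Let $W_0$ be the space of constants. For $i=1,\dots,n$:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item {\sl Score:} Estimate the symmetric matrix of $\score_g$ on $W_{i-1}\otimes L^2(\Omega_i)$, to within $\lambda$ in operator norm.
\item {\sl Prune:} Let $W_i$ be the span of its eigenvectors with eigenvalue at least $2\lambda$.
\end{enumerate}
Estimate the projection of $g$ onto $W_n$ to within $\lambda$. Output the clipped estimate.

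\bigskip
$\BoostDiagrams_f(\lambda,\alpha)$:

\smallskip
Initialize $H=0$. Repeat:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Let $g=(f-H)/2$, $u_1=\BuildDiagram_g(\lambda)$, and $u_2=-\sign(H)$.
\item Estimate $\langle g,u_1\rangle$ and $\langle g,u_2\rangle$ to within $\alpha$. If the estimate for some $u_j$ is at least $2\alpha$, set $H\leftarrow\clip(H+2\alpha u_j)$. Otherwise output $\sign(H)$.
\end{enumerate}
\end{tcolorbox}
\caption{The learning algorithm, run after the real-valued attributes have been binned.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Main result]\label{thm:universal}
Let $s\in\mathbb N$, $\eps\in(0,\frac12)$, and $L=\log(2ns/\eps)$. For every product distribution and every target $f$, $\BoostDiagrams_f$ with suitable parameters runs in time
\[ \exp\big(2^{O(\sqrt L\log L)}\big) \]
and, with probability at least $0.99$, returns a hypothesis $h$ with $\error_f(h)\le\opt_s+\eps$.
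\end{theorem}

\begin{remark}[Estimating scores]\label{rem:estimate}
Let $\by,\by',\bz$ be independent. For unit vectors $u,u'$, the quantity $g(\by,\bz)g(\by',\bz)u(\by)u'(\by')$ is an unbiased estimate of the $(u,u')$ entry of the score matrix, and its second moment is at most $1$. The same holds for $g(\bx)u(\bx)$ as an estimate of $\langle g,u\rangle$. By Chebyshev's inequality, each estimate in Figure~\ref{fig:alg} takes a number of queries polynomial in the dimension, the inverse accuracy, and the inverse failure probability. This remains true if each query at $x$ returns an independent value in $[-1,1]$ with mean $g(x)$. We work with exact real arithmetic and count an eigendecomposition as a polynomial-time operation.
\end{remark}

\subsection{Other related work}

For axis-aligned trees under the uniform distribution, queries allow agnostic learning in polynomial time~\cite{GKK08} and proper agnostic learning in almost polynomial time~\cite{BLQT21}. Blanc, Lange, and Tan~\cite{BLT22} use noise stabilization to reconstruct such trees locally. They also point out that a version of the OSSS inequality used in~\cite{BGLT20} is false, and they prove a closely related guarantee without it. We use no form of that inequality.

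The components of Figure~\ref{fig:alg} are known. \BuildDiagram\ is the tensor-train decomposition of Oseledets~\cite{Ose11}, carried out by sampling in the style of Kushilevitz and Mansour~\cite{KM93}. Bakshi et al.~\cite{BBK25} use a procedure of this kind for agnostic tomography of matrix product states. The outer loop is distribution-specific agnostic boosting~\cite{KK09,Fel10}. Our contribution is the structure theorem that makes these tools apply to oblique trees of unbounded depth.

Its proof borrows three standard devices. Rounding partial sums to quantiles is familiar from work on monotone branching programs~\cite{MZ13,GKM12}. The random partition in Lemma~\ref{lem:resample} comes from Peres's bound on the noise sensitivity of halfspaces~\cite{Per04}. The passage from random restrictions to low degree in Lemma~\ref{lem:tail} is in the spirit of Linial, Mansour, and Nisan~\cite{LMN93}.

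\section{Preliminaries}

For additive forms $\ell_1,\dots,\ell_m$ and thresholds $\theta\in(\R\cup\{\infty\})^m$, we write
\[ K_\theta:=\{x:\ell_j(x)\le\theta_j\text{ for all }j\in[m]\} \]
and call this set a {\sl polytope}. On a finite space strict inequalities give the same family of sets. We always discard points of probability zero from finite spaces.

Let $\bX$ be a real random variable. Its quantiles of order $1/N,\dots,(N-1)/N$ partition $\R$ into at most $2N$ {\sl cells}, each a single point or an open interval of probability at most $1/N$. The {\sl $N$-rounding} of $\bX$ replaces it with a fixed representative of its cell.

\begin{fact}[Rounding]\label{fact:round}
Let $\Phi$ be a boolean function of independent random variables. Suppose $B$ of them are real and $\Phi$ is monotone, in either direction, in each of these. Replacing all $B$ with their $N$-roundings changes $\Phi$ with probability at most $B/N$.
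\end{fact}

\begin{proof}
Round one variable at a time. With the others fixed, $\Phi$ is nonconstant on at most one cell of this variable. That cell is not a point, so it has probability at most $1/N$.
\end{proof}

For a family $(g_I)$ indexed by sets, and for disjoint sets $I$ and $X$, the {\sl mixed difference} is
\[ \Delta_Xg_I:=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}g_{I\cup X'}. \]

\begin{fact}[Hoeffding decomposition]\label{fact:hoeffding}
Let $G$ be a $[0,1]$-valued symmetric function of i.i.d.\ variables $\bU_1,\dots,\bU_M$, and let $g_I=\E[G\mid(\bU_i)_{i\in I}]$. For disjoint $I,X\subseteq[M]$,
\[ \E\big[(\Delta_Xg_I)^2\big]\le\binom{M-|I|}{|X|}^{-1}. \]
\end{fact}

\begin{proof}
The variable $\Delta_Xg_I$ depends only on $(\bU_i)_{i\in I\cup X}$, and it vanishes when averaged over any one $\bU_i$ with $i\in X$. Hence these variables are orthogonal as $X$ ranges over the subsets of $[M]\setminus I$. They sum to $G$, so their second moments sum to at most $1$. By symmetry, the second moment depends on $X$ only through $|X|$.
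\end{proof}

\section{A noise stabilization procedure for polytopes}\label{sec:stabilize}

In this section and the next, the input $\by=(\by_1,\dots,\by_B)$ consists of $B$ independent {\sl blocks}, each with an arbitrary distribution on a finite set. Later a block will be an interval of attributes. We fix forms $\ell_j(y)=\sum_b\ell_{jb}(y_b)$ for $j\in[m]$, and a polytope $K=K_\theta$. None of the bounds will depend on $B$.

We describe a randomized procedure that tries to decide whether $y\in K$. It is used only in the analysis. It has two ways to access its input:
\begin{itemize}[itemsep=0pt]
\item {\sl Opening} block $b$ reveals $y_b$.
\item {\sl Measuring} constraint $j$ reveals $\ell_{jb}(y_b)$ for every block $b$.
\end{itemize}
The {\sl transcript} consists of the procedure's random choices so far and the answers it has received. The inputs consistent with a transcript form a product set. Therefore {\sl the blocks remain independent conditioned on any transcript}. This is why a measurement reveals the contribution of each block, and not just their sum. At any moment we write
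\[ p_j:=\Pr[\ell_j(\by)>\theta_j\mid\text{the current transcript}]. \]
The procedure has an integer parameter $k\ge2$, from which we set
\begin{equation}\label{eq:params}
t:=8k^2,\qquad q:=2^{k+19},\qquad D:=qk^2.
\end{equation}

\begin{figure}[ht]
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
$\Stabilize_K(y)$:

\smallskip
Let $R_0=[B]$. For each phase $i=0,1,\dots,64k$:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item {\sl Restrict:} If $i\ge1$, form $R_i$ by keeping each block of $R_{i-1}$ independently with probability $1/t$. Open the blocks in $R_{i-1}\setminus R_i$.
\item {\sl Measure:} While some constraint has $p_j>1/q$, take the least such $j$. If $D$ measurements have already been made in total, {\sl abort} and reject. Otherwise measure $j$, and reject if it is violated.
\end{enumerate}
Accept.
\end{tcolorbox}
\caption{The stabilization procedure. The blocks in $R_{64k}$ are never opened.}
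\end{figure}

The outcome is unchanged if the blocks in $R_{64k}$ are resampled in any way that preserves the measured values. It is in this sense that the procedure is stable under noise of rate $t^{-64k}$. The main result of this section says that it is also correct on nearly every input.

\begin{theorem}[Stabilization]\label{thm:stabilize}
Let $g(y)$ be the probability that $\Stabilize_K(y)$ accepts. There is a $[0,1]$-valued function $\beta$ with $\E[\beta(\by)]\le66mk\,e^{-k^2}$ such that
\[ g(y)\ge1-\beta(y)\quad\text{for }y\in K,\qquad\qquad g(y)\le e^{-k}+\beta(y)\quad\text{for }y\notin K. \]
\end{theorem}

The first ingredient is that, from almost every starting point, resampling a small random part of a sum has a constant chance of not decreasing it.

\begin{lemma}\label{lem:resample}
Let $\bX=(\bX_b)_{b\in R}$ be independent real random variables and let $\bX'$ be an independent copy. Let $\bR'$ contain each $b\in R$ independently with probability $1/t$. Define
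\[ \psi(X):=\Pr_{\bR',\bX'}\Big[\sum_{b\in\bR'}\bX'_b\ge\sum_{b\in\bR'}X_b\Big]. \]
Then $\Pr[\psi(\bX)<\frac14]\le e^{-t/8}$.
\end{lemma}

\begin{proof}
Color the elements of $R$ independently and uniformly with $t$ colors. Let $\bm Z$ be the fraction of the $t$ color classes $C$ for which $\sum_{b\in C}\bX'_b\ge\sum_{b\in C}\bX_b$. Each class is distributed as $\bR'$, so $\psi(\bX)=\E[\bm Z\mid\bX]$. Given the coloring, $t\bm Z$ is a sum of $t$ independent indicators, each with mean at least $\frac12$ by symmetry. By Jensen's inequality and Hoeffding's lemma,
\[ \E\big[e^{t(1/2-\psi(\bX))}\big]\le\E\big[e^{t(1/2-\bm Z)}\big]\le e^{t/8}. \]
Markov's inequality bounds the probability in question by $e^{t/8-t/4}$.
\end{proof}

Suppose that the procedure reaches phase $i\ge1$. We define two events for each constraint $j$.
\begin{itemize}
\item Apply Lemma~\ref{lem:resample} to the variables $\ell_{jb}(\by_b)$, $b\in R_{i-1}$, under their conditional distribution given the transcript at the end of phase $i-1$. Phase $i$ is {\sl atypical for $j$} if the actual input has $\psi<\frac14$.
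\item Phase $i$ is an {\sl upcrossing for $j$} if $p_j\ge\frac18$ immediately after its Restrict step.
\end{itemize}
Call a run {\sl bad} if it aborts, or some phase is atypical for some constraint, or some constraint has at least $4k$ upcrossings.

\begin{lemma}[Bad runs are rare]\label{lem:bad}
On a random input $\by$, the run is bad with probability at most $66mk\,e^{-k^2}$.
\end{lemma}

\begin{proof}
Given the transcript, each measurement finds a violation with probability more than $1/q$. So the run aborts with probability at most $(1-1/q)^D\le e^{-k^2}$.

By Lemma~\ref{lem:resample}, a given phase is atypical for a given constraint with probability at most $e^{-t/8}=e^{-k^2}$. There are $64mk$ such pairs.

Finally fix $j$. If phase $i\ge1$ is reached, then $p_j\le1/q$ at the end of phase $i-1$. Since $p_j$ is a martingale, Markov's inequality shows that phase $i$ is an upcrossing with conditional probability at most $8/q$. Earlier upcrossings are determined by the transcript. Thus $j$ has at least $4k$ upcrossings with probability at most
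\[ \binom{64k}{4k}\Big(\frac8q\Big)^{4k}\le2^{64k}\cdot2^{-4k(k+16)}=2^{-4k^2}\le e^{-k^2}. \]
The three contributions sum to at most $(1+64mk+m)e^{-k^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stabilize}]
Let $\beta(y)$ be the probability that the run on $y$ is bad. Lemma~\ref{lem:bad} bounds its mean. An input in $K$ is rejected only if the run aborts, which gives the first inequality.

Now fix $y\notin K$ and a constraint $j$ that it violates. The only remaining randomness is in the sets $\bR_i$. Condition on $\bR_0,\dots,\bR_{i-1}$. This determines whether phase $i$ is reached and whether it is atypical for $j$. Suppose it is reached and is not atypical for $j$.

After the Restrict step, $p_j$ is the probability that $j$ is still violated when the blocks of $y$ in $\bR_i$ are resampled from their conditional distributions. These distributions are the same as at the end of phase $i-1$, because the blocks are conditionally independent. The constraint is certainly still violated if the resampling does not decrease $\ell_j$. Hence
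\[ \E_{\bR_i}[p_j]\ge\psi\ge\tfrac14,\qquad\text{and so}\qquad\Pr_{\bR_i}\big[p_j\ge\tfrac18\big]\ge\tfrac18. \]

For $i=1,\dots,64k$, let $\bm I_i$ indicate that phase $i$ is not reached, or is atypical for $j$, or is an upcrossing for $j$. We have shown that $\Pr[\bm I_i=1\mid\bR_0,\dots,\bR_{i-1}]\ge\frac18$ always. So $\sum_i\bm I_i$ stochastically dominates a binomial variable with mean $8k$, and by the Chernoff bound $\Pr[\sum_i\bm I_i<4k]\le e^{-k}$.

A run that accepts and is not bad reaches every phase, has no atypical phase, and has fewer than $4k$ upcrossings for $j$. It therefore has $\sum_i\bm I_i<4k$. We conclude that $g(y)\le e^{-k}+\beta(y)$.
\end{proof}

\section{Only a few blocks matter at a time}\label{sec:blocks}

Ordinary noise stability implies that a function is close to a low-degree polynomial. We now prove the corresponding statement for stability up to measurements.

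\begin{definition}[Simple on a block]\label{def:simple}
Let $V_b$ be the span of the functions
\[ y_b\mapsto\ind\big[\ell_{jb}(y_b)=v_j\text{ for all }j\in J\big],\qquad J\subseteq[m],\quad|J|\le kD,\quad v\in\R^J. \]
A function of $y$ is {\sl simple on $b$} if it lies in $V_b$ for every setting of the other blocks. Let $\Pi_b$ be the orthogonal projection onto these functions. For $Z\subseteq[B]$ and $d\in\mathbb N$, let
\[ P_Z:=\prod_{b\in Z}(\mathrm{Id}-\Pi_b)\prod_{b\notin Z}\Pi_b,\qquad\qquad Q_d:=\sum_{|Z|\le d}P_Z. \]
\end{definition}

The operators $\Pi_b$ act on different tensor factors. Hence the $P_Z$ are mutually orthogonal projections that sum to the identity, and $Q_d$ is an orthogonal projection. All of them depend on the forms but {\sl not on the thresholds}. If each $V_b$ held only the constants, $Q_d$ would be the usual truncation to degree $d$.

\begin{theorem}[Low degree up to measurements]\label{thm:blocks}
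There are an absolute constant $C$ and an integer $d=k^{O(k)}$, depending only on $k$, such that for every $\theta$,
\[ \|\ind_{K_\theta}-Q_d\ind_{K_\theta}\|\le C\sqrt m\,e^{-k^2/3}. \]
\end{theorem}

We first show that an average of functions, each simple on a random set of blocks, has low degree.

\begin{lemma}\label{lem:tail}
Let $\bU$ contain each block independently with probability $\delta$. Let $\bh$ be a random $[0,1]$-valued function, jointly distributed with $\bU$, that is always simple on every block of $\bU$. Then $\|(\mathrm{Id}-Q_d)\E[\bh]\|^2\le e^{-\delta d}$.
\end{lemma}

\begin{proof}
We have $P_Z\bh=0$ unless $\bU\cap Z=\emptyset$. By Cauchy--Schwarz,
\[ \|P_Z\E[\bh]\|^2\le\Pr[\bU\cap Z=\emptyset]\cdot\E\big[\|P_Z\bh\|^2\big]\le e^{-\delta|Z|}\E\big[\|P_Z\bh\|^2\big]. \]
Sum over $|Z|>d$ and use $\sum_Z\|P_Z\bh\|^2=\|\bh\|^2\le1$.
\end{proof}

The lemma applies directly to the acceptance probability $g$. However, $g$ has error $e^{-k}$, and we need error $e^{-\Omega(k^2)}$. The power $g^k$ is accurate enough, but $k$ independent runs leave too few blocks unopened in common. We will force the runs to share some unopened blocks, and then cancel the resulting bias with an alternating sum, as in the jackknife.

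\begin{lemma}[Canceling the bias]\label{lem:debias}
In the setting of Fact~\ref{fact:hoeffding}, let $r\ge1$ and $M=r+r(6k)^{2k}$. Then
\[ \Big|\sum_{I\subseteq[r]}(-1)^{|I|}\E\big[g_I^k\big]\Big|\le3^{-r}. \]
\end{lemma}

\begin{proof}
Up to sign, the sum is the expectation of the mixed difference $\Delta_{[r]}$ of the family $(g_I^k)$ at $I=\emptyset$. For any $k$ families we have the product rule
\[ \Delta_{\{i\}}\prod_{l=1}^kh^{(l)}_I=\sum_{l=1}^k\Big(\prod_{l'<l}h^{(l')}_{I\cup\{i\}}\Big)\big(\Delta_{\{i\}}h^{(l)}_I\big)\Big(\prod_{l'>l}h^{(l')}_I\Big). \]
Applying it for each $i\in[r]$ writes the mixed difference as a sum of $k^r$ terms
\[ \prod_{l=1}^k\Delta_{X_l}g_{I_l},\qquad\text{where }I_l=X_{l+1}\cup\dots\cup X_k, \]
one for each ordered partition of $[r]$ into possibly empty sets $X_1,\dots,X_k$. In each term, some $X_l$ has size $\tau$ with $r/k\le\tau\le r$. By Fact~\ref{fact:hoeffding},
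\[ \E\big[|\Delta_{X_l}g_{I_l}|\big]\le\binom{M-r}{\tau}^{-1/2}\le\Big(\frac{M-r}{r}\Big)^{-\tau/2}=(6k)^{-k\tau}\le(6k)^{-r}. \]
Every other factor has absolute value at most $2^{|X_{l'}|}$, so their product is at most $2^r$. The total is at most $k^r2^r(6k)^{-r}=3^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Write $K=K_\theta$. The map $u\mapsto u^k$ is $k$-Lipschitz on $[0,1]$, so Theorem~\ref{thm:stabilize} gives $|g^k-\ind_K|\le e^{-k^2}+k\beta$ pointwise. Since $\beta^2\le\beta$,
\begin{equation}\label{eq:power}
\|g^k-\ind_K\|\le e^{-k^2}+k\sqrt{66mk}\;e^{-k^2/2}.
\end{equation}

Think of the sets $R_0\supseteq\dots\supseteq R_{64k}$ as drawn in advance. Once they are fixed, the indicator that the procedure accepts $y$ is a sum over accepting transcripts. Each summand is a product over the blocks, and its factor on a block $b\in R_{64k}$ prescribes at most $D$ of the values $\ell_{jb}(y_b)$. Consequently,
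\begin{equation}\label{eq:simple}
\parbox{0.82\linewidth}{a product of $k$ acceptance indicators is simple on every block that lies in all $k$ of their final sets.}
\end{equation}

The final set $\bR_{64k}$ contains each block independently with probability $t^{-64k}$. Let $r=k^2$ and $M=r+r(6k)^{2k}$. We may generate the final set as a union $\bU_1\cup\dots\cup\bU_M$ of i.i.d.\ sets, each containing every block independently with probability $\delta$, where $1-(1-\delta)^M=t^{-64k}$. Thus
\[ \delta\ge t^{-64k}/M=k^{-O(k)}. \]
The other sets $\bR_i$ are then drawn from their conditional distribution given $\bR_{64k}$.

Let $G(y)$ be the probability of accepting $y$ given $\bU_1,\dots,\bU_M$. It depends only on their union, so it is symmetric in them. Let $g_I(y)=\E[G(y)\mid(\bU_i)_{i\in I}]$, so that $g_\emptyset=g$, and define
\[ F:=\sum_{\emptyset\ne I\subseteq[r]}(-1)^{|I|+1}\E_{\bU_1,\dots,\bU_M}\big[g_I^k\big]. \]
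Lemma~\ref{lem:debias}, applied at each $y$, gives
\begin{equation}\label{eq:F}
\|F-g^k\|\le3^{-k^2}.
\end{equation}

Fix a nonempty $I$ and some $i\in I$. For any values of $(\bU_{i'})_{i'\in I}$, the function $g_I^k$ is an average of products of $k$ acceptance indicators, all of whose final sets contain $\bU_i$. By~\eqref{eq:simple} it is simple on every block of $\bU_i$. We apply Lemma~\ref{lem:tail} to each term of $F$, with $d:=\lceil4k^2/\delta\rceil=k^{O(k)}$, and obtain
\begin{equation}\label{eq:Ftail}
\|F-Q_dF\|\le2^{k^2}e^{-2k^2}\le e^{-k^2}.
\end{equation}
Since $\mathrm{Id}-Q_d$ is a contraction, $\|\ind_K-Q_d\ind_K\|\le\|\ind_K-F\|+\|F-Q_dF\|$. The theorem now follows from \eqref{eq:power}, \eqref{eq:F}, and~\eqref{eq:Ftail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}

We derive Theorem~\ref{thm:universal} from the following structure theorem, which makes no reference to trees or to learning.

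\begin{theorem}[Structure theorem]\label{thm:main}
Consider any product distribution on $\Omega=\Omega_1\times\dots\times\Omega_n$ with $|\Omega_i|\le A$, and any additive forms $\ell_1,\dots,\ell_m$. Let $\eta\in(0,\frac12)$ and $L=\log(2nmA/\eta)$. There is a subspace $W\subseteq L^2(\Omega)$ with
\[ \dim W\le\exp\big(2^{O(\sqrt L\log L)}\big) \]
such that, for every $\theta$, the function $\ind_{K_\theta}$ is within distance $\eta$ of $W$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:universal} assuming Theorem~\ref{thm:main}}

We first make the space finite. Replace each real-valued attribute with its $N$-rounding, where $N=\lceil2ns/\eps\rceil$. By Fact~\ref{fact:round} and a union bound over the nodes, this changes the output of any size-$s$ oblique tree with probability at most $\eps/2$. Each attribute now takes at most $A=\poly(ns/\eps)$ values.

We answer a query to a rounded point by querying $f$ at a random point with that rounding. This gives a randomized oracle, as in Remark~\ref{rem:estimate}, for the conditional mean of $f$. From now on $f:\Omega\to[-1,1]$ denotes this mean and $\Omega$ denotes the finite space. The error of a hypothesis $h:\Omega\to\bits$ is $\frac12(1-\langle f,h\rangle)$. It suffices to come within $\eps/2$ of the error of every size-$s$ oblique tree on $\Omega$.

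\begin{corollary}[Oblique trees have low approximate rank]\label{cor:rank}
Let $\eta\in(0,\frac12)$ and $L'=\log(2nsA/\eta)$. There is $\rho=\exp(2^{O(\sqrt{L'}\log L')})$ such that the following holds. For every size-$s$ oblique tree $T$ and every $i\in[n]$, the function $T$ is within distance $\eta$ of a sum $\sum_{a\le\rho}\sigma_a\,u_a\otimes w_a$. Here $u_a\in L^2(\Omega_{\le i})$ and $w_a\in L^2(\Omega_{>i})$ are unit vectors, and $\sum_a|\sigma_a|\le\sqrt\rho$.
\end{corollary}

\begin{proof}
Take the forms at the nodes of $T$ and their negations, keeping only their terms in the first $i$ attributes. Apply Theorem~\ref{thm:main} to these forms on $\Omega_{\le i}$, with error $\eta/s$, to get a space $W$ of dimension at most $\rho$. For each $z\in\Omega_{>i}$, the function $T(\cdot,z)$ is a signed sum of at most $s$ functions $\ind_{K_\theta}$, one for each leaf. So it is within $\eta$ of $W$. Hence $T$ is within $\eta$ of its projection onto $W\otimes L^2(\Omega_{>i})$. This projection has rank at most $\rho$ and norm at most $1$, and its singular value decomposition is the required sum.
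\end{proof}

Set $\gamma=\eps/4$ and $\eta=\gamma/(4n)$, take $\rho$ from Corollary~\ref{cor:rank}, and run the algorithm with
\[ \lambda=\frac{\gamma^2}{48n^2\rho},\qquad\qquad\alpha=\frac{\gamma^2}{32}. \]
We assume below that all of its estimates are accurate.

\begin{lemma}\label{lem:weak}
In $\BuildDiagram_g(\lambda)$, every $W_i$ has dimension at most $1/\lambda$. If $\langle g,T\rangle\ge\gamma$ for some size-$s$ oblique tree $T$, then the output $u_1$ satisfies $\langle g,u_1\rangle\ge\gamma^2/8$.
\end{lemma}

\begin{proof}
The retained eigenvectors are orthonormal and have true score at least $\lambda$. The trace of $\score_g$ is at most $1$, so there are at most $1/\lambda$ of them.

Let $W_i'$ be the orthogonal complement of $W_i$ in $W_{i-1}\otimes L^2(\Omega_i)$. Every unit vector in $W_i'$ has true score at most $3\lambda$. Let $e_i$ be the projection of $g$ onto $W_i'\otimes L^2(\Omega_{>i})$, and let $h_0$ be its projection onto $W_n$. Then $g=h_0+\sum_ie_i$.

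Let $u\in L^2(\Omega_{\le i})$ and $w\in L^2(\Omega_{>i})$ be unit vectors, and let $u'$ be the projection of $u$ onto $W_i'$. Then
\[ |\langle e_i,u\otimes w\rangle|=|\langle g,u'\otimes w\rangle|\le\sqrt{\score_g(u')}\le\sqrt{3\lambda}. \]
Since $\|e_i\|\le1$, Corollary~\ref{cor:rank} gives $|\langle e_i,T\rangle|\le\sqrt{3\lambda\rho}+\eta=\gamma/(2n)$. Summing over $i$, we get $\|h_0\|\ge\langle h_0,T\rangle\ge\gamma/2$.

Finally, $|v-\clip(v)|\le v^2/4$ for all real $v$, and $|g|\le1$. Therefore
\[ \langle g,\clip(h_0)\rangle\ge\|h_0\|^2-\tfrac14\|h_0\|^2\ge\tfrac3{16}\gamma^2. \]
Using an estimate of $h_0$ in place of $h_0$ costs at most $\lambda\le\gamma^2/16$.
\end{proof}

We turn to the outer loop. An update uses a $[-1,1]$-valued function $u$ with $\langle f-H,u\rangle\ge2\alpha$. Clipping does not increase the distance to $f$, so
\[ \|f-\clip(H+2\alpha u)\|^2\le\|f-H\|^2-8\alpha^2+4\alpha^2. \]
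There are thus at most $1/(4\alpha^2)$ updates.

When the loop stops, both $\langle g,u_1\rangle$ and $\langle g,u_2\rangle$ are less than $3\alpha<\gamma^2/8$. By Lemma~\ref{lem:weak}, the first bound implies $\langle f-H,T\rangle<2\gamma$ for every size-$s$ oblique tree $T$. The second implies $\langle f-H,\sign(H)\rangle\ge-2\gamma$. Hence
\[ \langle f,\sign(H)\rangle\ \ge\ \E[|H|]-2\gamma\ \ge\ \langle H,T\rangle-2\gamma\ \ge\ \langle f,T\rangle-4\gamma. \]
The error of $\sign(H)$ therefore exceeds that of $T$ by at most $2\gamma=\eps/2$.

We store each basis vector of $W_i$ by its coordinates in $W_{i-1}\otimes L^2(\Omega_i)$, so all of them can be evaluated layer by layer in time $\poly(nA/\lambda)$. By Remark~\ref{rem:estimate}, total time $\poly(nA\rho/\eps)$ suffices to make every estimate accurate with overall probability $0.99$. This is the bound claimed in Theorem~\ref{thm:universal}. \qed

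\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:blocks} does not yet give a space of small dimension, because it allows arbitrary dependence on $d$ of the blocks, and these may be large. We apply it at every scale of a dyadic partition of the attributes. Each scale then controls the blocks that the previous scale left unconstrained.

By adding attributes that take a single value, we may assume that $n=2^\nu$ with $\nu\ge1$. Let $k\ge2$ be the least integer with
\begin{equation}\label{eq:k}
\nu(C+1)\sqrt m\,e^{-k^2/3}\le\eta,
\end{equation}
so that $k=O(\sqrt L)$. Take $D$ from~\eqref{eq:params} and $d$ from Theorem~\ref{thm:blocks}, and let $N=\lceil nm\,e^{k^2}\rceil$.

\pparagraph{One projection for each level.} For $i\in[\nu]$, the {\sl blocks at level $i$} are the $2^i$ dyadic intervals of $[n]$ of length $n/2^i$. For each such block $b$ and each $j$, let $\ell_{jb}$ be the $N$-rounding of the contribution of $b$ to $\ell_j$. Let $K^{(i)}_\theta$ be the polytope defined by the rounded forms $\sum_b\ell_{jb}$. By Fact~\ref{fact:round} and a union bound over the constraints, for every $\theta$,
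\[ \big\|\ind_{K_\theta}-\ind_{K_\theta^{(i)}}\big\|^2\le mn/N\le e^{-k^2}. \]
Let $V_b$, $P^{(i)}_Z$, and $Q^{(i)}=\sum_{|Z|\le d}P^{(i)}_Z$ be given by Definition~\ref{def:simple} for these rounded forms. Each $\ell_{jb}$ takes at most $2N$ values, so
\[ \dim V_b\le v:=(2Nm+1)^{kD}. \]
By Theorem~\ref{thm:blocks} and~\eqref{eq:k}, we have $\|\ind_{K_\theta}-Q^{(i)}\ind_{K_\theta}\|\le\eta/\nu$.

Define $W$ to be the range of $Q^{(\nu)}\cdots Q^{(1)}$. It does not depend on $\theta$. The projections need not commute, but each is a contraction, so telescoping gives
\[ \big\|\ind_{K_\theta}-Q^{(\nu)}\cdots Q^{(1)}\ind_{K_\theta}\big\|\le\sum_{i=1}^\nu\big\|\ind_{K_\theta}-Q^{(i)}\ind_{K_\theta}\big\|\le\eta. \]

\pparagraph{The dimension of $W$.} The operator $Q^{(\nu)}\cdots Q^{(1)}$ is a sum of at most $(n+1)^{d\nu}$ operators of the form
\[ P^{(\nu)}_{Z_\nu}\cdots P^{(1)}_{Z_1},\qquad|Z_i|\le d. \]
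Fix one of them. Call a block at level $i$ {\sl live} if it belongs to $Z_i$ and its parent is live, where the single block $[n]$ at level $0$ is live. Let $\Lambda_i\subseteq[n]$ be the union of the live blocks at level $i$. We claim that the range of $P^{(i)}_{Z_i}\cdots P^{(1)}_{Z_1}$ is contained in
\[ E_i\otimes L^2(\Omega_{\Lambda_i}) \]
for some space $E_i$ of functions of the attributes outside $\Lambda_i$, with $\dim E_i\le v^{2di}$.

For $i=0$ this is trivial. For the inductive step, note that $P^{(i+1)}_{Z_{i+1}}$ is a tensor product of operators on the blocks at level $i+1$. In particular it is the tensor product of an operator on the attributes outside $\Lambda_i$ and an operator on those in $\Lambda_i$. The first maps $E_i$ to a space of no larger dimension. The range of the second is contained in
\[ \Big(\bigotimes_bV_b\Big)\otimes L^2(\Omega_{\Lambda_{i+1}}), \]
where $b$ ranges over the blocks at level $i+1$ that have a live parent and are not in $Z_{i+1}$. There are at most $2d$ such blocks, and the claim follows.

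The blocks at level $\nu$ are single attributes, so $|\Lambda_\nu|\le d$. Our operator therefore has rank at most $v^{2d\nu}A^d$. Summing over the choices of $Z_1,\dots,Z_\nu$,
\[ \log\dim W\le d\nu\log(n+1)+2d\nu kD\log(2Nm+1)+d\log A. \]
Here $d=k^{O(k)}$, $D=2^{O(k)}$, and $k=O(\sqrt L)$, while $\nu$ and all three logarithms are $O(L)$. The right-hand side is $2^{O(\sqrt L\log L)}$, which proves Theorem~\ref{thm:main}. \qed

\section{Conclusion and discussion}\label{sec:conclusion}

We have shown that, with queries, one can match the best polynomial-size oblique decision tree in time $2^{n^{o(1)}}$, for every target and every product distribution. Oblique trees are neither shallow nor noise stable. Their leaves nevertheless become noise stable once a few linear forms are held fixed, and this is enough to give them low approximate rank.

The bound $2^{\tilde O(\sqrt L)}$ comes from balancing two costs in \Stabilize. A threshold of $1/q$ costs about $qL$ measurements and requires about $L/\log q$ phases, and each phase lowers the noise rate by a factor of $\poly(L)$. Our work leaves several questions open.

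\begin{enumerate}[leftmargin=20pt]
\item {\sl Quasi-polynomial time?} Does Theorem~\ref{thm:main} hold with $\log\dim W\le\poly(L)$ for every product distribution? If so, the algorithm of Figure~\ref{fig:alg} would run in quasi-polynomial time after a change of $\lambda$ alone. One would like the phases of \Stabilize\ to share a random restriction instead of using nested ones.

\item {\sl A single tree as the hypothesis?} \Stabilize\ knows the forms that define the polytope, and our learner never identifies them. Is there a $2^{n^{o(1)}}$-time algorithm for $(\diamondsuit)$ that outputs an oblique tree?

\item {\sl Richer splits?} Section~\ref{sec:stabilize} uses two properties of a constraint: it can be evaluated from a short summary of each block, and a violation survives sparse resampling with constant probability. Parities lack the second property and quadratic threshold functions lack the first. Can one compete with deep trees whose splits are conjunctions of parities, or quadratic threshold functions?
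\end{enumerate}

\begin{thebibliography}{DKKTZ24}

\bibitem[BBK+25]{BBK25} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang. Learning the closest product state. In {\em STOC}, 2025.

\bibitem[BFOS84]{BFOS84} L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone. {\em Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[BGLT20]{BGLT20} G.~Blanc, N.~Gupta, J.~Lange, and L.-Y.~Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In {\em NeurIPS}, 2020.

\bibitem[BLQT21]{BLQT21} G.~Blanc, J.~Lange, M.~Qiao, and L.-Y.~Tan. Properly learning decision trees in almost polynomial time. In {\em FOCS}, 2021. arXiv:2109.00637.

\bibitem[BLT22]{BLT22} G.~Blanc, J.~Lange, and L.-Y.~Tan. Reconstructing decision trees. In {\em ICALP}, 2022. arXiv:2012.08735.

\bibitem[BOW10]{BOW10} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. {\em Machine Learning}, 80, 2010.

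\bibitem[CS95]{CS95} M.~Craven and J.~Shavlik. Extracting tree-structured representations of trained networks. In {\em NIPS}, 1995.

\bibitem[DKKTZ24]{DKKTZ24} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. In {\em FOCS}, 2024. arXiv:2312.16616.

\bibitem[Fel10]{Fel10} V.~Feldman. Distribution-specific agnostic boosting. In {\em ICS}, 2010.

\bibitem[GKK08]{GKK08} P.~Gopalan, A.~Kalai, and A.~Klivans. Agnostically learning decision trees. In {\em STOC}, 2008.

\bibitem[GKM12]{GKM12} P.~Gopalan, A.~Klivans, and R.~Meka. Learning functions of halfspaces using prefix covers. In {\em COLT}, 2012.

\bibitem[Kan14]{Kan14} D.~Kane. The average sensitivity of an intersection of half spaces. In {\em STOC}, 2014.

\bibitem[KK09]{KK09} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. In {\em NIPS}, 2009.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. {\em SIAM Journal on Computing}, 37(6), 2008.

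\bibitem[KM93]{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. {\em SIAM Journal on Computing}, 22(6), 1993.

\bibitem[KOS04]{KOS04} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning intersections and thresholds of halfspaces. {\em Journal of Computer and System Sciences}, 68(4), 2004.

\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. {\em Journal of the ACM}, 40(3), 1993.

\bibitem[MKS94]{MKS94} S.~Murthy, S.~Kasif, and S.~Salzberg. A system for induction of oblique decision trees. {\em Journal of Artificial Intelligence Research}, 2, 1994.

\bibitem[MZ13]{MZ13} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. {\em SIAM Journal on Computing}, 42(3), 2013.

\bibitem[Ose11]{Ose11} I.~Oseledets. Tensor-train decomposition. {\em SIAM Journal on Scientific Computing}, 33(5), 2011.

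\bibitem[Per04]{Per04} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem[Sub26]{Sub26} Subexponential-time agnostic learning of halfspace compositions. Preprint, arXiv:2612.42369.

\end{thebibliography}

\end{document}
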